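# The Optimal Regret of Outsourced Bayesian Optimization from Approximate Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well *Bayesian optimization* (BO) can be outsourced when the optimizer receives a transformed dataset whose squared pairwise distances are correct up to a factor $1\pm\nu$. The analysis of PO-GP-UCB (Kharkovskii et al., 2020) rests on this guarantee, assumes diagonally dominant covariance matrices, and leaves a non-vanishing regret term proportional to $\nu$. For smooth Gaussian process priors in any fixed dimension $d\ge2$, we show that the minimax Bayesian cumulative regret is
$$\Theta\Big(\sqrt T+\nu^{\frac{d-1}{d+3}}\,T^{\frac{d+1}{d+3}}\Big),$$
with no logarithmic gap and no diagonal dominance. Distortion is therefore free for $\nu^{-2}$ queries. After that, the average regret still vanishes, but at a rate that deteriorates with the dimension. The same rate, up to a factor logarithmic in $1/\delta$, is optimal under a scale-invariant form of differential privacy. We also give a high-dimensional example in which every algorithm fails on the random projection used by PO-GP-UCB.

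## 1. Introduction

*Bayesian optimization* (BO) owes its sample efficiency to geometry: under a *Gaussian process* (GP) prior, one measurement is informative about all nearby inputs. In the *outsourced* setting of Kharkovskii et al. (2020), the optimizer does not see this geometry exactly. A *curator* holds $n$ sensitive records and gives a transformed copy to a *modeler*, who decides which records to measure.

Their PO-GP-UCB algorithm transforms the records by random projection. Its regret analysis uses a single property of the projection, namely that squared distances change by a factor of at most $1\pm\nu$. The resulting bound on the average regret contains a term proportional to $\nu$, however many queries are made. It also assumes diagonal dominance, which on a fixed domain can hold only for a bounded number of queries.

Other work does not settle what approximate distances allow:

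- With exact inputs, regret $\tilde O(\sqrt T)$ is attainable for smooth priors (Srinivas et al., 2010; Scarlett, 2018; Iwazaki, 2025).
- Treating the distortion as misspecification leaves a term linear in $T$ (Bogunovic and Krause, 2021), also in the sharper bounds of Maran and Szepesvári (2026).
- Lipschitz bandit algorithms tolerate distorted distances (Kleinberg et al., 2008; Bubeck et al., 2011). They give $\tilde O(T^{(d+1)/(d+2)})$, or $\tilde O(T^{(d+2)/(d+4)})$ at zooming dimension $d/2$. These bounds do not improve as $\nu\to0$.

This leaves a basic question: *What is the best regret that preserving pairwise distances can guarantee?*

We answer it up to constant factors (Theorem 1). For the lower bound, we push a few points of a spherical dataset slightly outward. This changes distances only to second order, but changes the objective to first order. For the upper bound, we design an elimination algorithm around a dichotomy: wherever the gradient is large enough for distortion to matter, the near-optimal inputs lie in a thin slab.

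Both arguments extend to a relative notion of differential privacy (Theorems 2–4). Finally, we show that diagonal dominance cannot be removed from the guarantee of PO-GP-UCB, whatever algorithm the modeler runs (Section 4).

## 2. Notations and Preliminaries

**Problem Setting.** Fix $d\ge2$, and let $\mathcal B\subset\mathbb R^d$ be the ball of diameter $1$ centered at the origin. A dataset $\mathcal X=(x_1,\dots,x_n)$ consists of $n\ge2$ distinct points of $\mathcal B$. The curator publishes a release computed from $\mathcal X$ independently of the objective $f$, typically a list of vectors $\mathcal Z=(z_1,\dots,z_n)$.

In round $t=1,\dots,T$, the modeler chooses an index $i_t$ and observes $f(x_{i_t})$ plus independent $\mathcal N(0,1)$ noise. The horizon $T$ is known. Other bounded domains and noise variances reduce to this case by rescaling. For a set $Q$ of indices, $\operatorname{diam}(Q)$ refers to the original inputs.

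**Gaussian Process (GP).** The objective $f$ is a centered stationary GP with $C^2$ sample paths, and $\nabla f(0)$ has nonsingular covariance. This covers the squared exponential kernel and Matérn kernels of smoothness greater than $2$. Outside Section 4 and its proof, $c$ and $C$ denote positive constants that depend only on $d$ and the kernel. Let
$$H\triangleq\max\Big\{1,\ \sup_{\mathcal B}\|\nabla f\|,\ \sup_{\mathcal B}\|\nabla^2f\|\Big\}.$$
Fernique's theorem gives $P(H>t)\le Ce^{-ct^2}$.

**Regret.** Let $i^*$ maximize $f(x_i)$. Put $f^*\triangleq f(x_{i^*})$, $\Delta_i\triangleq f^*-f(x_i)$, and $A(u)\triangleq\{i:\Delta_i\le u\}$. We consider three criteria:

- the cumulative regret $R_T\triangleq\sum_t\Delta_{i_t}$;
- the regret $\hat S_T\triangleq\Delta_{\hat\imath}$ of an index $\hat\imath$ recommended after round $T$;
- the regret $S_T\triangleq\min_t\Delta_{i_t}$ of the best query.

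Kharkovskii et al. bound $S_T$ through $S_T\le R_T/T$. Recommending a uniformly random past query gives $\mathbb E\hat S_T=\mathbb ER_T/T$, so lower bounds on $\hat S_T$ also apply to $R_T/T$.

**Distance Preservation.**

**Definition 1.** $\mathcal Z$ is a *$\nu$-embedding* of $\mathcal X$ if, for all $i,j$,
$$(1-\nu)\|x_i-x_j\|^2\le\|z_i-z_j\|^2\le(1+\nu)\|x_i-x_j\|^2.$$

**The PO-GP-UCB Algorithm.** The curator centers the $n\times d$ matrix $\mathcal X$ and draws a standard Gaussian $d\times r$ matrix $M$. It releases $r^{-1/2}\mathcal XM$ if
$$\sigma_{\min}(\mathcal X)\ge\omega\triangleq16\sqrt{r\log(2/\delta)}\,\epsilon^{-1}\log(16r/\delta).$$
Otherwise it inflates the singular values before projecting. For $r\ge8\log(n^2/\mu)/\nu^2$, the first branch gives a $\nu$-embedding with probability at least $1-\mu$.

Let $D$ be the diameter of the dataset in units of the length-scale, $L$ a bound on the measurements, and $\gamma_T$ the maximum information gain. For the first branch and $\nu\le2/D^2$, Theorem 3 of Kharkovskii et al. states that, with probability at least $1-2\mu$,
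$$S_T\le2\sqrt3\,\nu D^2L+\tilde O\big((1+L+\sqrt{\gamma_T})/\sqrt T\big).\tag{1}$$
It assumes that the $m$ inputs queried so far satisfy $k_{xx}\ge(\sqrt{m-1}+1)\sum_{x'\ne x}k_{xx'}$. All correlations are at least $e^{-D^2/2}$, so this forces $m\le1+e^{D^2/3}$.

**Differential Privacy (DP).** We do not use the privacy claim made for PO-GP-UCB, because it does not hold as stated. On a centered dataset of full column rank, both branches apply a linear map to the rows. The event $z_3=(z_1+z_2)/2$ thus has probability one if $x_3=(x_1+x_2)/2$, and probability zero once $x_3$ is moved. Hu et al. (2026) prove a related negative result for noise-free projections.

A release that preserves distances multiplicatively can only hide moves that are small compared with the local spacing. Let $\mathrm{nn}_i\triangleq\min_{j\ne i}\|x_i-x_j\|$. The following notion is in the spirit of the elastic metrics of Chatzikokolakis et al. (2015).

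**Definition 2.** A mechanism $\mathcal M$ is *$(\eta,\epsilon,\delta)$-relatively private* if
$$P(\mathcal M(\mathcal X)\in O)\le e^\epsilon P(\mathcal M(\mathcal X')\in O)+\delta$$
for all events $O$, whenever one of $\mathcal X,\mathcal X'$ is obtained from the other by moving a single $x_i$ by at most $\eta\,\mathrm{nn}_i$.

## 3. Outsourced Bayesian Optimization from Approximate Distances

### 3.1 Transformations That Preserve Distances

Define
$$\Phi(\nu,T)\triangleq T^{-1/2}+\nu^{\frac{d-1}{d+3}}\,T^{-\frac2{d+3}}.$$

**Theorem 1.** *Let $\nu\in[0,1/2]$ and $T\ge1$. Take infima over modelers, and suprema over datasets and their $\nu$-embeddings. Then both $\inf\sup\mathbb ER_T/T$ and $\inf\sup\mathbb E\hat S_T$ lie between $c\,\Phi(\nu,T)$ and $C\,\Phi(\nu,T)$. Moreover,*
$$c\,\nu T^{-2/(d-1)}\le\inf\sup\mathbb ES_T\le C\,\Phi(\nu,T).$$

Theorem 1 follows from Lemma 1 and Theorems 3(a) and 4 below. The upper bound needs only the following property of the release.

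**Definition 3.** For $\tau\in[0,1]$, $\mathcal Z$ is *$\tau$-faithful* if:

1. $\frac12\|x_i-x_j\|\le\|z_i-z_j\|\le2\|x_i-x_j\|$ for all $i,j$.
2. For every $Q$ and all reals $(a_i)_{i\in Q}$ summing to zero, each of $\|\sum a_ix_i\|$ and $\|\sum a_iz_i\|$ is at most twice the other plus $\tau\|a\|_1\operatorname{diam}(Q)$.

**Lemma 1.** *For $\nu\le1/2$, every $\nu$-embedding is $\sqrt\nu$-faithful.*

The proof (Appendix A.1) expresses these norms through pairwise distances. Square-root losses of this kind are familiar from isometric approximation (Alestalo et al., 2001).

### 3.2 The Curator Part

A faithful release can be made relatively private by scaling the noise to the local spacing. This adapts the smooth sensitivity method of Nissim et al. (2007).

> **Algorithm 1 (The curator part)**
>
> 1. Set $m=2\cdot3^d+1$, $\lambda=6m\eta/\epsilon$, and $\Lambda=2\log(5m2^d/\delta)$.
> 2. Draw independent $\xi_i\in\mathbb R^d$ with density proportional to $e^{-\|\xi\|}$.
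> 3. Release $z_i=x_i+\lambda\,\mathrm{nn}_i\,\xi_i\mathbf 1\{\|\xi_i\|\le\Lambda\}$ for all $i$.

**Theorem 2.** *Let $\eta>0$ and $\epsilon,\delta\in(0,1]$, and suppose that $\tau\triangleq\lambda\Lambda\le1/4$. Then Algorithm 1 is $(\eta,\epsilon,\delta)$-relatively private, and its output is always $\tau$-faithful.*

The proof (Appendix A.2) uses the fact that a point is the nearest neighbor of only boundedly many others. The next theorem limits what any modeler can do.

**Theorem 3.** *Consider either of the following settings.*

*(a) The release is a worst-case $\nu$-embedding, where $\nu\in[0,1/2]$.*

*(b) The release comes from any $(\eta,\epsilon,\delta)$-relatively private mechanism, where $0<\eta\le\epsilon\le1$ and $\delta\le c\epsilon$. In this case put $\nu\triangleq(\eta/\epsilon)^2$.*

*For every modeler, some instance has $\mathbb E\hat S_T\ge c\,\Phi(\nu,T)$, and some instance has $\mathbb ES_T\ge c\,\nu T^{-2/(d-1)}$.*

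The proof (Appendix A.3) places points on a sphere at spacing about $u/\sqrt\nu$ and raises a sparse random subset by a height of about $u$. A spherical cap of depth $u$ has radius about $\sqrt u$, so it holds about $N=(\nu/u)^{(d-1)/2}$ points. Finding a raised point among them takes about $N/u^2$ queries, even if $f$ is known.

### 3.3 The Modeler Part

The modeler uses three tools, all proved in Appendix A.6. The first is a standard net-tree (see Har-Peled and Mendel, 2006). The second adapts barycentric spanners (Awerbuch and Kleinberg, 2008). The third is built on MOSS (Audibert and Bubeck, 2009). Throughout, $\mathcal Z$ is $\tau$-faithful and $G(Q)\triangleq\max_{i\in Q}\|\nabla f(x_i)\|$.

**Lemma 2.** *From $\mathcal Z$ one can compute nested partitions $\mathcal P_0,\mathcal P_1,\dots$ of the indices such that, for some $b=b(d)\ge2$:*

- *every cell of $\mathcal P_k$ has diameter at most $2^{-k}$ and contains at most $b$ cells of $\mathcal P_{k+2}$;*
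- *every ball of radius $2^{-k}$ in $\mathbb R^d$ meets at most $b$ cells of $\mathcal P_k$.*

**Lemma 3.** *From $\mathcal Z$ and a nonempty set $Q$ one can compute pivots $o_0,\dots,o_d\in Q$, possibly repeated, and weights $w_{il}\in[-1,1]$ such that, for all $i\in Q$,*
$$\Big|f(x_i)-\sum_lw_{il}f(x_{o_l})\Big|\le3(d+2)\,\tau G(Q)\operatorname{diam}(Q)+\tfrac{d+1}2H\operatorname{diam}(Q)^2.$$

**Lemma 4.** *Let $u\in(0,1]$ and $p\in(0,1/2]$. There are an integer $\ell\le Cu^{-2}\log^2(1/p)$ and a procedure $\mathrm{Select}(u,p)$ with the following properties. Given any $N$ indices, with values $\phi_1,\dots,\phi_N$, it makes $N\ell$ queries and returns an index $\hat\imath$ and a number $\theta$.*

- *The error $W\triangleq\max\{|\theta-\max_i\phi_i|,|\theta-\phi_{\hat\imath}|\}$ satisfies $\mathbb E[W\mathbf 1\{W>u\}]\le pu$.*
- *The expected average value of its queries is at least $N^{-1}\sum_i\phi_i-u$.*

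Let $J\ge0$ be the least integer with $4^{-J}\le\Phi(\tau^2,T)$. Put $u_j\triangleq4^{-j}$ and $c_0\triangleq1/(4d+8)$. For $0\le j\le J$, set
$$h_j\triangleq J-j+1,\qquad p_j\triangleq(16b)^{-h_j},\qquad a_j\triangleq j+\lceil\log_2(h_j/c_0)\rceil,$$
$$m_j\triangleq\lceil C_0h_j/u_j^2\rceil,\qquad K\triangleq C_0(1+\tau^2/u_J)^{(d-1)/2},$$
where $C_0=C_0(d)$ is sufficiently large.

In phase $j$, the surviving indices are grouped into *blocks* $(P,k)$. Here $P$ is the surviving part of a cell of $\mathcal P_{a_j}$, and $k$ is a depth. The *nodes* of the block are the nonempty intersections of $P$ with cells of $\mathcal P_k$.

> **Algorithm 2 (The modeler part)**
>
> Start with the blocks $(P,a_0)$, $P\in\mathcal P_{a_0}$. For $j=0,\dots,J$:
>
> 1. Leave the loop if there is no node, or if this phase would exceed the remaining budget.
> 2. In each node $Q$, query each pivot $o_l$ exactly $m_j$ times and let $\bar y_l$ be the average. Put $\hat f_i=\sum_lw_{il}\bar y_l$. A maximizer of $\hat f$ on $Q$ is the node's *leader*.
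> 3. Run $\mathrm{Select}(u_j,p_j)$ on the leaders to obtain $(\hat\imath_j,\theta_j)$.
> 4. Delete every $i$ with $\hat f_i<\theta_j-3u_j$.
> 5. If $j<J$, increase $k$ by $2$ in each block left with at most $K$ nodes. Then split all blocks along $\mathcal P_{a_{j+1}}$.
>
> Spend the remaining rounds on the $\hat\imath_j$ with the largest $\theta_j-u_j$, or on any index if no phase was run.

**Theorem 4.** *For every dataset and every $\tau$-faithful release, Algorithm 2 satisfies $\mathbb ER_T\le CT\,\Phi(\tau^2,T)$.*

Local linear models are standard in smooth bandits (e.g., Liu et al., 2021). The distinctive step here is the cap in step 5, which stops refining a block that has many nodes. The proof (Appendix A.4) shows that such a block has a small gradient, so its nodes are already fine enough. The number of blocks is controlled by the following lemma.

**Lemma 5.** *For every dataset and $u\in(0,10]$, the expected number of balls of radius $\sqrt u$ needed to cover $\{x_i:i\in A(u)\}$ is at most $C$.*

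A bound of this type for box domains appears in *Posterior-Width UCB* (2026, Proposition 5.5). We need it for arbitrary datasets, and obtain it in Appendix A.6 through Minty's (1962) parametrization of monotone maps.

### 3.4 Analysis and Discussion

By Theorem 1, the number of queries needed to reach a small average regret $u$ is
$$\Theta\Big(u^{-2}\big(1+\nu/u\big)^{(d-1)/2}\Big).$$
The term proportional to $\nu$ in (1) thus marks a real threshold. Above it, distortion costs only a constant factor. Any accuracy below it is still attainable, at a price exponential in $d$. Neither $n$ nor $\gamma_T$ appears in the bound, and Algorithm 2 does not need to know the kernel.

*Remark 1.* Suppose the hypotheses of Theorems 2 and 3(b) hold. Then the optimal average regret, over all relatively private mechanisms and all modelers, lies between
$$c\,\Phi(\eta^2/\epsilon^2,T)\quad\text{and}\quad C\,\Phi\big(\eta^2\log^2(2/\delta)/\epsilon^2,T\big).$$
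Hiding any fixed fraction of the nearest-neighbor distance therefore changes the exponent of $T$.

*Remark 2.* Structure beyond distance preservation can help. A linear map whose $d$ singular values lie in $[1/2,2]$ is $0$-faithful, so Theorem 4 gives regret $O(\sqrt T)$. A Gaussian projection has this property with probability $1-\mu$ once $r\ge C(d+\log(1/\mu))$. Such a projection does not reduce the dimension. The next section considers one that does.

## 4. A High-Dimensional Example and Discussion

**Theorem 5.** *Let $k_{xx'}=\exp(-\|x-x'\|^2/2)$, and fix $\nu\in(0,1/2)$, $\mu\in(0,1)$, and $\epsilon>0$. Set*
$$n=T^6,\qquad\delta=n^{-2},\qquad r=\lceil8\log(n^2/\mu)/\nu^2\rceil,\qquad d=2r,$$
*and draw the inputs independently from $\mathcal N(0,(6/r)I_d)$. Let any modeler receive the release of PO-GP-UCB. As $T\to\infty$, with probability $1-o(1)$,*
$$D\le10,\qquad\sigma_{\min}(\mathcal X)\ge\omega,\qquad\gamma_T\le T^{o(1)},\qquad S_T\ge\tfrac14\sqrt{\log T}.$$

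The proof (Appendix A.5) shows that every input remains unlikely to be near-optimal, even given $f$ and its projection.

On these datasets, GP-UCB with the original inputs achieves $S_T\le T^{-1/2+o(1)}$ (Srinivas et al., 2010). Since $L=O(\sqrt{\log T})$ with high probability, the right side of (1) is $O(\nu\sqrt{\log T})+o(1)$. For small $\nu$, the bound (1) is therefore false without diagonal dominance, for every modeler. Sao (2026) studies related losses of geometric information under random projection.

## 5. Conclusion and Future Work

This paper determines, up to constants, the cumulative and recommendation regret attainable from approximate distances in fixed dimension. For the best-query regret $S_T$, we have only shown that the decay exponent lies between $2/(d+3)$ and $2/(d-1)$. Other open problems are to remove the factor $\log(2/\delta)$ in Remark 1, to find the dependence of the constants on $d$, and to treat priors whose sample paths are not twice differentiable.

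## A. Proofs and derivations

### A.1 Proof of Lemma 1

The first condition of Definition 3 is immediate. If $\sum a_i=0$, then
$$\Big\|\sum_ia_ix_i\Big\|^2=-\frac12\sum_{i,j}a_ia_j\|x_i-x_j\|^2,$$
and likewise for $\mathcal Z$. The two squared norms therefore differ by at most $\frac\nu2\|a\|_1^2\operatorname{diam}(Q)^2$. Taking square roots gives the second condition. ∎

### A.2 Proof of Theorem 2

We always have $\|z_i-x_i\|\le\tau\,\mathrm{nn}_i$. Hence distances change by a factor in $[1-2\tau,1+2\tau]$. Also, $\mathrm{nn}_i\le\operatorname{diam}(Q)$ whenever $i\in Q$ and $|Q|\ge2$. This proves faithfulness.

Now move $x_i$ by at most $\eta\,\mathrm{nn}_i$, noting that the hypothesis implies $\eta\le1/2$. Every distance, and thus every $\mathrm{nn}_j$, changes by a factor in $[1-\eta,1+\eta]$.

For $j\ne i$, the law of $z_j$ changes only if $x_i$ is a nearest neighbor of $x_j$ in one of the two datasets. Within one dataset, such points are seen from $x_i$ in directions at least $60^\circ$ apart, so there are at most $3^d$ of them. At most $m$ rows are therefore affected. The other rows are independent of these and can be ignored.

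First omit the truncation. Suppose an affected row has center and scale $(x,\lambda s)$ in one dataset and $(x',\lambda s')$ in the other. Its log-likelihood ratio at $x+\lambda s\xi$ is at most
$$d\,|\log(s'/s)|+\|\xi\|\,|s/s'-1|+\frac{\|x-x'\|}{\lambda s'}\le2\eta\,(d+\|\xi\|+1/\lambda).$$
Since $d\le\Lambda\le1/\lambda$, this is at most $6\eta/\lambda=\epsilon/m$ when $\|\xi\|\le\Lambda$.

As $\mathbb Ee^{\|\xi\|/2}=2^d$, the probability that some affected row has $\|\xi\|>\Lambda$ is at most $m2^de^{-\Lambda/2}=\delta/5$. The untruncated rows thus satisfy the privacy inequality with parameters $(\epsilon,\delta/5)$. Truncation changes each of their two joint laws by at most $\delta/5$ in total variation. The final additive term is at most $(2+e^\epsilon)\delta/5\le\delta$. ∎

### A.3 Proof of Theorem 3

**The term $T^{-1/2}$.** Take two inputs at distance $cT^{-1/2}$ and reveal them. The difference of their values is centered Gaussian with variance $s^2=\Theta(1/T)$, and is independent of their sum. Give the modeler $T$ measurements at both inputs. The posterior mean of the difference then has variance $s^4/(s^2+2/T)$. Hence
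$$\mathbb E\hat S_T\ge\frac1{\sqrt{2\pi}}\Big(s-\frac{s^2}{\sqrt{s^2+2/T}}\Big)\ge cT^{-1/2}.$$
From now on assume $\nu>0$, and put $\tau\triangleq\sqrt\nu/2\le1/2$.

**The objective near a sphere.** Choose constants $H_0\ge2g>0$ such that
$$\mathcal F\triangleq\{H\le H_0,\ \|\nabla f(0)\|\ge2g\}$$
has probability at least $1/2$. Put $\rho\triangleq g/(2H_0)\le1/4$ and fix $f\in\mathcal F$.

On the ball of radius $\rho$ about the origin, $\|\nabla f\|\ge g$. A maximizer $v^*$ of $f$ on this ball therefore lies on its boundary, and $\nabla f(v^*)=g^*v^*/\rho$ with $g^*\ge g$.

Let $\|v\|=\rho$, $\alpha\triangleq\|v-v^*\|/\rho$, and $x=(1+t)v$ with $t\in[0,1]$. Then
$$\langle\nabla f(v^*),x-v^*\rangle=g^*\rho\big(t-\tfrac12(1+t)\alpha^2\big),\qquad\|x-v^*\|^2=\rho^2\big(t^2+(1+t)\alpha^2\big).$$
Since $H_0\rho\le g^*/2$, Taylor's theorem gives
$$g^*\rho\big(\tfrac34t-\tfrac32\alpha^2\big)\le f(x)-f(v^*)\le g^*\rho\big(\tfrac54t-\tfrac14\alpha^2\big).\tag{2}$$

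**The dataset.** For a large $N$ chosen below, put $u\triangleq\tau^2N^{-2/(d-1)}$. Let $v_1,\dots,v_n$ be a maximal subset of the sphere of radius $\rho$ with separation
$$\rho u/\tau=\rho\sqrt u\,N^{-1/(d-1)}.$$
By a volume argument, wherever $v^*$ lies, the *inner cap* $\{\alpha^2\le u/4\}$ contains at least $c_1N$ of these points. Likewise, the *outer cap* $\{\alpha^2\le5u\}$ contains at most $C_1N$.

Draw independent Bernoulli bits $\beta_i$ with mean $q\triangleq1/(c_1N)\le1/2$, and set
$$x_i\triangleq(1+u\beta_i)v_i.$$
This dataset is independent of $f$. Call $i$ *useful* if $\beta_i=1$ and $v_i$ lies in the outer cap.

By (2), every index that is not useful has value at most $f(v^*)$. With probability at least $1-1/e>0.6$, some point of the inner cap has $\beta_i=1$. In that case (2) gives
$$f^*\ge f(v^*)+\tfrac38g\rho u.\tag{3}$$

**The release hides the bits.** For $t_i,t_j\ge0$,
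$$\|(1+t_i)v_i-(1+t_j)v_j\|^2=(1+t_i)(1+t_j)\|v_i-v_j\|^2+\rho^2(t_i-t_j)^2.\tag{4}$$

In setting (a), release $z_i=v_i$. By (4) and $u\le\tau^2$,
$$1\le\frac{\|x_i-x_j\|^2}{\|z_i-z_j\|^2}\le(1+u)^2+\tau^2\le1+4\tau^2=1+\nu.$$
So $\mathcal Z$ is a $\nu$-embedding, and it does not depend on the bits.

In setting (b), flip a bit in $\lfloor1/\epsilon\rfloor$ equal radial steps. Each step has length at most $2\epsilon\rho u=\eta\rho u/\tau$. By (4), this is at most $\eta\,\mathrm{nn}_i$ in every intermediate dataset. We may therefore iterate Definition 2.

In both settings, the laws $P,P'$ of the release under bit vectors differing in one place satisfy
$$P(O)\le eP'(O)+\delta'.\tag{5}$$
Here $\delta'=0$ in (a) and $\delta'=e\delta/\epsilon$ in (b). Choose the constant in the theorem so that $C_1Nq\delta'\le0.05$.

**Useful indices are hard to find.** We adapt the usual bandit change of measure (Auer et al., 2002). Keep $f$ fixed, and let $T_i$ count the queries to $i$. Let $P_1^i$ and $P_0^i$ be the joint laws of the other bits and the interaction, given $\beta_i=1$ and $\beta_i=0$ respectively. Let $\tilde P^i$ be the hybrid law in which the release uses $\beta_i=0$ and the measurements use $\beta_i=1$.

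For any event $E$, post-processing (5) gives $P_1^i(E)\le e\tilde P^i(E)+\delta'$. The chain rule gives
$$\mathrm{KL}(P_0^i\|\tilde P^i)\le\tfrac12H_0^2u^2\,\mathbb E_0^iT_i.$$
The $L^2$ distance between the square roots of two densities is at most $\sqrt{\mathrm{KL}}$. Hence $\tilde P^i(E)\le2P_0^i(E)+2\,\mathrm{KL}(P_0^i\|\tilde P^i)$.

Finally, $P(\beta_i=0)\ge1/2$ implies $\mathbb E_0^iY\le2\mathbb EY$ for $Y\ge0$. Summing over the outer cap,
$$P(\hat\imath\text{ is useful})=\sum_iqP_1^i(\hat\imath=i)\le2eq\,(2+H_0^2u^2T)+0.05.\tag{6}$$

Take $N=C_2(1+\tau^4T)^{(d-1)/(d+3)}$. Then $u^2T\le N/C_2$, so (6) is at most $0.1$ for large $C_2$. Combining this with (3) and averaging over $f$,
$$\mathbb E\hat S_T\ge cu\ge c\,\tau^2(1+\tau^4T)^{-2/(d+3)}.$$
This is at least $c\,\Phi(\nu,T)$ when $\tau^4T\ge1$. Otherwise the two-point bound suffices.

For $S_T$, note that $\tilde P^i$ and $P_0^i$ agree up to the first query of $i$. Thus $\tilde P^i(T_i>0)=P_0^i(T_i>0)$, and a useful index is queried with probability at most $2eqT+0.05$. Taking $N=C_2T$ gives $\mathbb ES_T\ge cu\ge c\nu T^{-2/(d-1)}$.

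In each case, some fixed bit vector attains at least the average. ∎

### A.4 Proof of Theorem 4

For $j<J$, we have $a_{j+1}-a_j\in\{0,1\}$, because $1\le h_j/h_{j+1}\le2$. A block with $k=a_j$ has one node and is therefore refined. By induction, the following hold in every phase $j$:

- every block has $k\ge a_j$ and at most $bK$ nodes;
- every node contains at most $b$ nodes of the next phase.

Let $N_j$ be the number of nodes at the start of phase $j$. The phase makes $N_j\ell_j$ queries, where $\ell_j\le Ch_j^2/u_j^2$ is deterministic. We also have
$$\frac{c_0\sqrt{u_j}}{2h_j}\le2^{-a_j}\le\frac{c_0\sqrt{u_j}}{h_j}.\tag{7}$$

For a node $Q$ of phase $j$, put
$$\zeta_Q\triangleq\sum_l|\bar y_l-f(x_{o_l})|,\qquad\bar\zeta_Q\triangleq\zeta_Q\mathbf 1\{\zeta_Q>u_j\}.$$
Call $Q$ *bad* if $\zeta_Q>u_j$. Let $W_j$ be the error of Select, and put $\bar W_j\triangleq W_j\mathbf 1\{W_j>u_j\}$. Given $f$ and the past, Gaussian tail bounds and Lemma 4 give
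$$\mathbb E\bar\zeta_Q\le p_ju_j,\qquad\mathbb E\bar W_j\le p_ju_j.\tag{8}$$
In particular, each of these variables is nonzero with conditional probability at most $p_j$.

Phase $j$ *succeeds* if it is run and all of the following hold:

- $H\le h_j$ and $W_j\le u_j$;
- no bad node contains $i^*$;
- at most $K/2$ nodes are bad.

Let $\kappa$ be the first phase that does not succeed, with $\kappa=J+1$ if all do. The event $\{\kappa\ge j\}$ is determined by $f$ and the history before phase $j$.

**Lemma 6.** *In every phase $j<\kappa$, the index $i^*$ survives, $\theta_j\ge f^*-5u_j$, and every survivor $i$ of a node $Q$ has $\Delta_i\le10u_j+\bar\zeta_Q$.*

*Proof.* We prove this by induction, together with the claim that every block at the start of phase $j$ satisfies
$$\tau G(P)2^{-k}\le c_0u_j.\tag{9}$$
For $j=0$, (9) follows from (7) and $H\le h_0$.

*Elimination.* By (7), (9), and $H\le h_j$, the error in Lemma 3 is at most $u_j$. Therefore $|\hat f_i-f(x_i)|\le u_j+\zeta_Q$ on each node $Q$.

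The node of $i^*$ is not bad, so its leader has gap at most $4u_j$. It follows that $f^*-5u_j\le\theta_j\le f^*+u_j$. Then $\hat f_{i^*}\ge f^*-2u_j\ge\theta_j-3u_j$, so $i^*$ survives. Every survivor satisfies
$$f(x_i)\ge\theta_j-4u_j-\zeta_Q\ge f^*-10u_j-\bar\zeta_Q.$$

*Refinement.* Refined blocks satisfy (9) at $j+1$, and splitting cannot increase $G$. Consider an unrefined block $(P,k)$ after deletion. It has more than $K$ nodes, so more than $K/2$ of them are not bad and lie in $A(10u_j)$.

Write $s=2^{-k}$, $\rho=2^{-a_j}\ge s$, and $G=G(P)$. Suppose, for a contradiction, that $\tau Gs>c_0u_j/4$.

Expand $f$ at a point of $P$ where $G$ is attained. The inputs indexed by $P\cap A(10u_j)$ lie in a ball of radius $\rho$ and in a slab of width
$$\frac{10u_j+H\rho^2}{G}\le\frac{11u_j}G\le\frac{44s}{c_0}.$$
They can therefore be covered by $C(\rho/s)^{d-1}$ balls of radius $s$, with $C$ depending only on $d$. Moreover, (7) and $G\le h_j$ give
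$$\frac\rho s<\frac{4\tau\rho G}{c_0u_j}\le\frac{4\tau}{\sqrt{u_j}}\le\frac{4\tau}{\sqrt{u_J}}.$$
By Lemma 2, these inputs meet at most $K/2$ nodes when $C_0$ is large. This contradiction proves (9) at $j+1$. ∎

**Lemma 7.** *For $0\le j\le J$,*
$$n_j\triangleq\mathbb E[N_j\mathbf 1\{\kappa\ge j\}]\le CKh_j^d,\qquad P(\kappa=j\text{ and phase }j\text{ is run})\le C16^{-h_j}.$$

*Proof.* Let $V_j$ count the cells of $\mathcal P_{a_j}$ that meet $A(10u_j)$. Lemmas 2 and 5 and (7) give $\mathbb EV_j\le Ch_j^d$.

Suppose $\kappa>j$. By Lemma 6, every node with a survivor is bad or belongs to a block that meets $A(10u_j)$. There are at most $bKV_j$ nodes of the second kind. Hence
$$n_{j+1}\le b\,(p_jn_j+bK\,\mathbb EV_j)\le n_j/16+CKh_j^d.$$
Since $n_0\le Ch_0^d$, iterating gives
$$n_j\le CK\sum_{l\ge0}16^{-l}(h_j+l+1)^d\le CKh_j^d.$$

By (8) and Markov's inequality, the probability in the lemma is at most
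$$P(H>h_j)+2p_j+2p_jn_j/K.$$
This is at most $C16^{-h_j}$, because $p_j\le32^{-h_j}$. ∎

*Proof of the theorem.* By Lemma 4, the expected regret of phase $j$, given $f$ and the past, is at most
$$\ell_j\sum_Q\Big(\max_{i\in Q}\Delta_i+u_j\Big).$$
Charge this amount to each phase that is run, and charge the final rounds their actual regret. It suffices to bound the expected total charge.

No round is charged more than $2H$. Consider first phase $0$, together with all rounds on the event $\kappa=0$. If phase $0$ is not run, then $T<N_0\ell_0$. These charges therefore total at most
$$2H\big(N_0\ell_0+T\,\mathbf 1\{\kappa=0\text{ and phase }0\text{ is run}\}\big).$$
By Cauchy–Schwarz and Lemma 7, their expectation is at most $Ch_0^{d+2}+CT4^{-h_0}\le C(1/u_J+Tu_J)$.

Now let $\kappa\ge1$, and let $T'$ be the number of rounds left after phase $\kappa-1$. A node of phase $j\ge1$ descends from a node $Q'$ of phase $\min(j,\kappa)-1$. By Lemma 6, its charge per query is at most $44u_{\min(j,\kappa)}+\bar\zeta_{Q'}$.

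The index used in the final rounds has value at least
$$\max_j(\theta_j-u_j)-\sum_j\bar W_j\ge f^*-6u_{\kappa-1}-\sum_j\bar W_j.$$
So the remaining charges total at most
$$44\sum_{j<\kappa}u_jN_j\ell_j+44u_\kappa T'+T\sum_j\bar W_j+\sum_{j<\kappa}\ \sum_{Q\text{ in phase }j}\bar\zeta_Q\sum_{l=j+1}^Jb^{l-j}\ell_l.\tag{10}$$

We bound the expectations of the four terms, using $u_j=4^{h_j-1}u_J$.

1. By Lemma 7, the first is at most $C\sum_ju_jn_j\ell_j\le CK\sum_jh_j^{d+2}/u_j\le CK/u_J$.
2. For the second, there are three cases.
   - If $\kappa=J+1$, then $u_\kappa T'\le Tu_J$.
   - If $\kappa\le J$ and phase $\kappa$ is not run, then $T'<N_\kappa\ell_\kappa$, since $i^*$ has survived. The preceding estimate applies.
   - If phase $\kappa$ is run, Lemma 7 bounds the contribution by $CT\sum_ju_j16^{-h_j}\le CTu_J$.
3. By (8), the third is at most $T\sum_jp_ju_j\le CTu_J$.
4. In the fourth, the innermost sum is at most $Ch_j^2u_j^{-2}(16b)^{h_j}=Ch_j^2/(u_j^2p_j)$. By (8), the expectation is at most $C\sum_jn_jh_j^2/u_j\le CK/u_J$.

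Altogether,
$$\mathbb ER_T\le C(Tu_J+K/u_J)\le C\big(Tu_J+u_J^{-1}+\tau^{d-1}u_J^{-(d+1)/2}\big).$$
Since $\Phi(\tau^2,T)/4\le u_J\le\Phi(\tau^2,T)$, each term is at most $CT\,\Phi(\tau^2,T)$. ∎

### A.5 Proof of Theorem 5

We use $r\ge64\log n$ and the standard bounds
$$P(\chi_k^2\le k/2)\le e^{-k/16},\qquad P(\chi_k^2\ge2k)\le e^{-k/8}.$$

**Geometry.** With probability $1-o(1)$, all inputs satisfy $\|x_i\|^2\le24$, and all pairs satisfy $\|x_i-x_j\|^2\ge12$. In particular, $D\le10$.

The singular values of the centered data matrix are distributed as those of an $(n-1)\times d$ Gaussian matrix with entry variance $6/r$. Since $d=o(n)$, the smallest is at least $\sqrt{n/r}$ with probability $1-o(1)$. This exceeds $\omega$, which is polylogarithmic in $n$. We may thus assume that the modeler receives a function of $\mathcal XM$.

**Information gain.** Write
$$k_{xx'}=e^{-(\|x\|^2+\|x'\|^2)/2}\sum_{l\ge0}\langle x,x'\rangle^l/l!,\qquad m\triangleq\lceil2\log T/\log\log T\rceil.$$
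The terms with $l<m$ form a kernel of rank at most $\binom{d+m}m$. This is $T^{o(1)}$, because $d=O(\log T)$. The remaining terms form a positive semidefinite kernel whose diagonal is at most $24^m/m!\le1/T$ for large $T$.

If $K_1,K_2$ are the corresponding Gram matrices on any $T$ inputs, then
$$\log\det(I+K_1+K_2)\le\operatorname{rank}(K_1)\log(1+T)+\operatorname{tr}K_2\le T^{o(1)}.$$

**Regret.** All correlations between distinct inputs are at most $e^{-6}$. Slepian's comparison with equicorrelated Gaussians gives $f^*\ge\sqrt{1.8\log n}$ with probability $1-o(1)$.

Put $\theta\triangleq\sqrt{1.5\log n}$ and $\pi_i\triangleq P(f(x_i)>\theta\mid f,M,\mathcal XM)$. Let $x,x'$ be conditionally independent copies of $x_i$ given $(M,\mathcal XM)$, drawn independently of $f$.

The projection has an $r$-dimensional kernel, so $\|x-x'\|^2$ is distributed as $(12/r)\chi_r^2$. It is at least $6$ except with probability $n^{-4}$. Therefore
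$$\mathbb E\pi_i^2\le P\big(f(x)+f(x')>2\theta\big)\le n^{-4}+\exp\Big(-\frac{\theta^2}{1+e^{-3}}\Big)\le2n^{-1.4}.$$

Given $(f,M,\mathcal XM)$, the rows are independent. Each newly queried row $i$ thus has value above $\theta$ with conditional probability $\pi_i$. The probability that this ever happens is at most
$$T\,\mathbb E\max_i\pi_i\le T\Big(\sum_i\mathbb E\pi_i^2\Big)^{1/2}\le\sqrt2\,T^{-0.2}.$$
With probability $1-o(1)$, we conclude that $S_T\ge(\sqrt{1.8}-\sqrt{1.5})\sqrt{6\log T}\ge\frac14\sqrt{\log T}$. ∎

### A.6 Auxiliary results

*Proof of Lemma 2.* Choose nested maximal $2^{-k-3}$-separated subsets $Y_k$ of $\mathcal Z$. For large $k$, $Y_k=\mathcal Z$. Assign to each point of $Y_{k+1}$ a nearest point of $Y_k$ as its parent. Let $\mathcal P_k$ group the indices by their ancestor in $Y_k$.

Each point is within $\sum_{l\ge k}2^{-l-3}=2^{-k-2}$ of this ancestor. By Definition 3, cells have diameter at most $2^{-k}$ in the original space. Each cell contains its ancestor, and the ancestors are $2^{-k-4}$-separated in the original space. Both counting claims follow by comparing volumes in $\mathbb R^d$. ∎

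*Proof of Lemma 3.* Choose the pivots, and weights $w_{il}\in[-1,1]$ with $\sum_lw_{il}=1$, to minimize
$$\max_{i\in Q}\Big\|z_i-\sum_lw_{il}z_{o_l}\Big\|.$$

To bound this minimum, take a simplex of maximal volume in the affine hull of $\{x_i:i\in Q\}$ with vertices in that set. By Cramer's rule, every such $x_i$ has barycentric coordinates in $[-1,1]$. These weights leave zero residual in the original space. By Definition 3, the minimum is at most $(d+2)\tau\operatorname{diam}(Q)$.

Applying Definition 3 in the other direction, the minimizer satisfies
$$\Big\|x_i-\sum_lw_{il}x_{o_l}\Big\|\le3(d+2)\tau\operatorname{diam}(Q).$$
Expanding each $f(x_{o_l})$ to first order at $x_i$ proves the claim. ∎

*Proof of Lemma 4.* We use Theorem 9.1 of Lattimore and Szepesvári (2020). On $N$ arms with $1$-subgaussian noise and horizon $t\ge N$, MOSS first pulls each arm once, and its expected regret is at most $39\sqrt{Nt}$ plus the sum of the gaps. Its expected regret after the first $N$ pulls is therefore at most $39\sqrt{Nt}$.

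Put $s=\lceil C\log(1/p)\rceil$ and $m=\lceil Cu^{-2}\log(1/p)\rceil$, for a large absolute constant $C$. Repeat the following $s$ times independently:

1. Run MOSS for $Nm$ rounds.
2. Nominate a uniformly random one of its queries after the first $N$.
3. Query the nominee $Nm$ more times and record the average.

Return the nominee with the largest average, and let $\theta$ be that average.

Relative to $\max_i\phi_i$, each nominee has expected gap at most $39\sqrt m/(m-1)\le u/6$. The initial pulls have average value $N^{-1}\sum_i\phi_i$. This proves the second property, with $\ell=2sm$.

The error $W$ is at most the smallest gap of a nominee plus the largest error of a recorded average. Markov's inequality and Gaussian tails give, for $t\ge1$,
$$P(W>tu)\le(3t)^{-s}+2s\,e^{-mt^2u^2/8}.$$
Integrating this bound proves the first property. ∎

*Proof of Lemma 5.* Let $w=\nabla f(0)$, with covariance $\Sigma$ and density $\varphi$. Gaussian regression gives
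$$f(x)=f_0(x)+\langle w,\psi(x)\rangle,\qquad\psi(x)\triangleq\Sigma^{-1}\mathbb E[wf(x)],$$
where $f_0$ is independent of $w$. The map $\psi$ is $C^1$, and its Jacobian at $0$ is the identity. On some fixed ball $U$ about $0$, it therefore changes distances by a factor of at most $2$.

Cover $\mathcal B$ by boundedly many translates of $U$. An input that is $u$-optimal in $\mathcal X$ is also $u$-optimal among the inputs in its translate. By stationarity, we may assume $\mathcal X\subset U$.

Condition on $f_0$. Let $Y(w)$ be the union of the balls of radius $\sqrt u$ centered at $\psi(x_i)$, $i\in A(u)$. We claim that, for every $p\in\mathbb R^d$, the set $\{v:v\in Y(p-v)\}$ has diameter at most $3\sqrt u$.

Let $v,v'$ belong to this set, with corresponding centers $y,y'$. Put $w=p-v$ and $w'=p-v'$. Adding the two near-optimality inequalities cancels $f_0$ and gives $\langle w-w',y-y'\rangle\ge-2u$. Equivalently, $\langle v-v',y-y'\rangle\le2u$. Hence
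$$\|v-v'\|^2\le2u+2\sqrt u\,\|v-v'\|,$$
which proves the claim.

All points of $Y(w)$ have norm at most $C$. Substituting $p=w+v$,
$$\mathbb E\operatorname{vol}Y(w)=\iint\mathbf 1\{v\in Y(p-v)\}\,\varphi(p-v)\,dv\,dp\le Cu^{d/2}\int\sup_{\|v\|\le C}\varphi(p-v)\,dp\le Cu^{d/2}.$$

Finally, take a maximal $\sqrt u$-separated subset of $\{x_i:i\in A(u)\}$. The balls of radius $\sqrt u$ around its points cover that set. The images of its points under $\psi$ are centers of disjoint open balls of radius $\sqrt u/4$ inside $Y(w)$. Its expected size is therefore at most $C$. ∎
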